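# A Short Proof of Moment Inequalities for General Functions of Independent Random Variables with Heavy Tails

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li and Liu (2024) bound the moments of a general function of independent random variables by those of a sum of independent variables. We show that their main inequality, as printed, is false for every $p>1$, and we give short proofs of two corrected forms. The first replaces one supremum by an infimum and follows from a telescoping sum. The second inserts random signs and absolute values and keeps the constant 2. It follows from their underlying comparison for convex functions, which we prove in a stronger form and without induction or a contraction lemma. The one idea needed is that a convex function on a box is largest at a vertex.

**Keywords:** Moment inequality, bounded difference, heavy tails, symmetrization

## 1. Introduction

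Many arguments in statistics and learning theory need to know how far a function of independent data can stray from its mean. The standard tool is the bounded difference inequality (McDiarmid, 1998). If $X=(X_1,\dots,X_n)$ has independent components and changing the $i$-th one moves $f$ by at most $c_i$, then

$$\mathbb P\big(f(X)-\mathbb Ef(X)>t\big)\le\exp\left(-\frac{2t^2}{\sum_i c_i^2}\right),\qquad t\ge0.$$

Unbounded losses violate this hypothesis, and several works relax it. Kontorovich (2014) treats sub-Gaussian differences, and Maurer and Pontil (2021) reach sub-exponential ones. Birrell (2026) allows non-uniform difference bounds, and Eshima et al. (2026) treat functions that are bounded on one side. All of these results rest on exponential moments.

For heavy tails, Li and Liu (2024) work with $L_p$ norms instead. In the notation of Definition 1 below, their main result (Theorem 4 there) asserts that for all $p\ge1$,

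$$\|f(X)-\mathbb Ef(X)\|_p\le2\left\|\sum_{i=1}^n\sup_{x\in\mathcal X^n}f_i(X)(x)\right\|_p.\tag{1}$$

They derive it from a comparison with a Rademacher sum (their Lemma 3, whose moment form is their Theorem 5). That comparison is proved by a contraction lemma and an induction on $n$. As far as we know, the comparison and this proof go back to Adamczak (2008, Section 3.4), and no simpler proof has appeared.

This paper sets out to simplify the argument, but the statement has to be repaired first. We make three contributions.

1. We show that **(1) is false for every $p>1$**, whatever constant replaces 2. It therefore cannot be proved as printed.
2. We prove (1) for $p=1$, for upper deviations at every $p$, and at every $p$ once one of the two copies of the supremum becomes an infimum.
3. We give a direct proof of a stronger version of the Rademacher comparison. It yields Lemma 3 and Theorem 5 of Li and Liu in full, and a signed form of (1) with constant 2 for all $p\ge1$.

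Section 2 contains these results and their complete proofs. Sections 3 and 4 illustrate their use, and Section 5 concludes. The illustrations are proved in the Appendix.

## 2. A General Framework

We fix the notation and then turn to the results.

### 2.1 Notations

The vector $X=(X_1,\dots,X_n)$ has independent components in a measurable space $\mathcal X$, and $X'$ is an independent copy of it. We write $X^{(i)}$ for $X$ with $X_i$ replaced by $X_i'$. The vector $\epsilon$ is uniform on $\{-1,1\}^n$ and independent of $(X,X')$. The function $f:\mathcal X^n\to\mathbb R$ is measurable, $f(X)$ is integrable, and

$$Z=f(X)-\mathbb Ef(X),\qquad Z_+=\max\{Z,0\},\qquad \|Z\|_p=(\mathbb E|Z|^p)^{1/p}.$$

**Definition 1 (Maurer and Pontil, 2021)** *For $x\in\mathcal X^n$, put*

$$f_i(X)(x)=f(x_1,\dots,x_{i-1},X_i,x_{i+1},\dots,x_n)-\mathbb Ef(x_1,\dots,x_{i-1},X_i',x_{i+1},\dots,x_n).$$

Wherever $f_i$ appears we assume, as is implicit in (1), that these means exist and that suprema and infima over $x$ are measurable and finite. Each such supremum or infimum is a function of $X_i$ alone.

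### 2.2 Main Results

We begin with the reason a correction is needed.

**Proposition 2** *For each $p>1$, inequality (1) fails with $n=2$, even if 2 is replaced by an arbitrary constant.*

**Proof** Let $X_1,X_2$ be uniform on $\{1,\dots,m\}$ with $m\ge2$, and let $f(x_1,x_2)=-\mathbb I\{x_1=x_2\}$. Then

$$f_1(X)(x)=\frac1m-\mathbb I\{X_1=x_2\}$$

has supremum $1/m$ over $x$, and so does $f_2(X)(x)$. The right side of (1) is therefore $4/m$. On the other hand, $|Z|=1-1/m$ with probability $1/m$, so $\|Z\|_p\ge\frac12m^{-1/p}$. The ratio of the two sides tends to infinity with $m$. ■

For instance, with $p=2$ and $m=26$, inequality (1) reads $5/26\le4/26$. The trouble is that the suprema control only upward deviations, and the first correction accounts for this.

**Theorem 3** *Let $U=\sum_i\sup_xf_i(X)(x)$ and $V=\sum_i\inf_xf_i(X)(x)$. Then $V\le Z\le U$ almost surely. Consequently, for all $p\ge1$,*

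$$\|Z\|_p\le\|U\|_p+\|V\|_p,\qquad\|Z_+\|_p\le\|U\|_p,\qquad\|Z\|_1\le2\|U\|_1.$$

**Proof** At $x=X$, the quantity $f_i(X)(x)$ equals $f(X)-\mathbb E[f(X)\mid X_j,\,j\ne i]$. It lies between its infimum and its supremum over $x$, which depend only on $X_i$. Integrating out $X_{i+1},\dots,X_n$ gives

$$\inf_xf_i(X)(x)\le\mathbb E[f(X)\mid X_1,\dots,X_i]-\mathbb E[f(X)\mid X_1,\dots,X_{i-1}]\le\sup_xf_i(X)(x).$$

Summing over $i$ gives $V\le Z\le U$. The norm bounds follow from $|Z|\le|U|+|V|$, $Z_+\le|U|$ and $\mathbb E|Z|=2\mathbb EZ_+$. ■

In particular, (1) holds whenever $\|V\|_p\le\|U\|_p$, and so it always holds for at least one of $f$ and $-f$.

We now come to the Rademacher comparison. Its hypothesis is that of Li and Liu: for some measurable functions $F_i:\mathcal X^2\to[0,\infty)$,

$$|f(X)-f(X^{(i)})|\le F_i(X_i,X_i')\quad\text{almost surely},\qquad i=1,\dots,n.\tag{2}$$

We abbreviate $F_i(X_i,X_i')$ to $F_i$. Exchanging $X_j$ with $X_j'$ preserves the law of $(X,X')$, so the $i$-th bound in (2) also holds almost surely after any exchanges at indices $j\neq i$. In the last expectation of (3) below, the signs are averaged first. That average is at least $h(0)$, so the expectation is defined, possibly as $+\infty$.

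**Theorem 4** *Under (2), every convex $h:\mathbb R\to\mathbb R$ satisfies*

$$\mathbb Eh(Z)\le\mathbb Eh\big(f(X)-f(X')\big)\le\mathbb Eh\left(\sum_{i=1}^n\epsilon_iF_i\right).\tag{3}$$

*In particular, $\|Z\|_p\le\|\sum_i\epsilon_iF_i\|_p$ for all $p\ge1$.*

**Proof** The first inequality is Jensen's. For $s\in\{-1,1\}^n$, let $g(s)$ be the value of $f(X)-f(X')$ after exchanging $X_i$ with $X_i'$ wherever $s_i=-1$. Then $g(\epsilon)$ has the same law as $f(X)-f(X')$.

Fix $X$ and $X'$. The function $g$ is odd, so it has mean zero, and by (2) flipping $s_i$ changes it by at most $2F_i$. Revealing the signs one at a time therefore gives

$$g(\epsilon)=\sum_{i=1}^n\epsilon_i\,a_i(\epsilon_1,\dots,\epsilon_{i-1}),\qquad|a_i|\le F_i,$$

where $a_i$ is the average of $\frac12(g|_{s_i=1}-g|_{s_i=-1})$ over the later signs.

Now let the finitely many numbers $a_i(s_1,\dots,s_{i-1})$ range freely over $[-F_i,F_i]$. On this box $\mathbb E_\epsilon h(\sum_i\epsilon_ia_i)$ is convex, so it is largest at a vertex. At a vertex every $a_i$ is $\pm F_i$, so $\epsilon_ia_i$ is a fair choice of $\pm F_i$ whatever the earlier signs are. Thus, at a vertex, $\sum_i\epsilon_ia_i$ has the law of $\sum_i\epsilon_iF_i$. Hence $\mathbb E_\epsilon h(g(\epsilon))\le\mathbb E_\epsilon h(\sum_i\epsilon_iF_i)$, and averaging over $X,X'$ gives (3). ■

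The second correction of (1) is an immediate consequence.

**Corollary 5** *For all $p\ge1$,*

$$\|f(X)-\mathbb Ef(X)\|_p\le2\left\|\sum_{i=1}^n\epsilon_i\sup_{x\in\mathcal X^n}|f_i(X)(x)|\right\|_p.$$

**Proof** Write $G_i(X_i)=\sup_x|f_i(X)(x)|$. The centering term of Definition 1 cancels in $f(X)-f(X^{(i)})$, so (2) holds with $F_i=G_i(X_i)+G_i(X_i')$. Apply Theorem 4 and the triangle inequality. ■

**Remark 6** The outer inequality in (3) is Lemma 3 of Li and Liu (2024), where the additional argument $x$ of $F_i$ is a fixed parameter. The case $h(t)=|t|^p$ is their Theorem 5. Both are recovered with the same hypotheses and constants.

The middle term of (3) strengthens these results. The second inequality in (3) is an equality for every $h$ when $f(x)=\sum_ix_i$ and $F_i=|X_i-X_i'|$.

The published derivation of (1) breaks in its last two steps, which handle a supremum of differences as if it were a difference of suprema. In the example of Proposition 2,

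$$\sup_x|f_i(X)(x)-f_i(X')(x)|=\mathbb I\{X_i\ne X_i'\},\qquad\sup_xf_i(X)(x)-\sup_xf_i(X')(x)=0.$$

**Remark 7** We compare the techniques and credit their sources. The earlier proof first establishes a contraction lemma. At each step of an induction it then applies Jensen's inequality, symmetrizes one coordinate, contracts, checks that (2) survives integration of that coordinate, and passes to a new, random convex function. Theorem 3 uses none of these steps. Theorem 4 symmetrizes all coordinates at once, never changes $f$ or $h$, and replaces both the lemma and the induction by one maximization over a box.

The individual ingredients are classical.

- Theorem 3 uses the Doob decomposition, as in McDiarmid (1998). Marchina (2018) also bounds its increments from above and below.
- Passing to the discrete cube by exchanging two samples is a standard device; see Panchenko (2003) and, recently, Nguyen-Cung and Nguyen (2026).
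- Comparing bounded martingale increments with two-point variables goes back to Hoeffding (1963); see also Pinelis (2006).
- The vertex step is a finite form of the idea, used by Burkholder (1984), of reducing bounded predictable multipliers to signs.

What we add is the counterexample and the combination of these ingredients into the proofs above.

## 3. Applications to Concrete Random Variables

The variables $\epsilon_iG_i(X_i)$ in Corollary 5 are independent and centered, and they have the same absolute moments and Orlicz norms as $G_i(X_i)$. Any moment inequality for independent centered sums therefore transfers to $f$ at the cost of a factor 2. This covers bounded, Bernstein-type, weak-exponential and polynomial-moment assumptions on $G_i(X_i)$. If the assumptions are placed on $F_i$, Theorem 4 gives the transfer with no loss. Here is one example.

**Corollary 8** *Under (2),*

$$\|Z\|_p\le\Big(\sum_{i=1}^n\|F_i\|_p^p\Big)^{1/p}\quad(1\le p\le2),\qquad\|Z\|_p\le\sqrt{p-1}\,\Big(\sum_{i=1}^n\|F_i\|_p^2\Big)^{1/2}\quad(p\ge2).$$

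**Remark 9** Bounds of this kind are also known from martingale inequalities (Rio, 2009; Pinelis, 2010). The first one allows infinite variance.

The corollaries in Section 3 of Li and Liu (2024) assume moment bounds on $f_i(X)(x)$ separately for each $x$. Such bounds do not pass to the supremum: in Proposition 2, every $f_i(X)(x)$ has variance below $1/m$, while $G_i(X_i)=1-1/m$. Under those weaker assumptions the corollaries need a separate argument, and we make no claim about them.

## 4. Applications to Statistical Learning Theory

The learning applications of Li and Liu all satisfy (2), so Theorem 4 applies to them directly.

- For $f(x)=\|\sum_ix_i\|$, take $F_i=\|X_i-X_i'\|$.
- For a function that is $L$-Lipschitz in the metric $\sum_id(x_i,y_i)$, as in algorithmic stability, take $F_i=L\,d(X_i,X_i')$.
- For the uniform deviation of empirical means over an $L$-Lipschitz class, take $F_i=\frac Ln\|X_i-X_i'\|$.

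The last choice gives the following generalization bound.

**Corollary 10** *Let $X_1,\dots,X_n$ be i.i.d. in a separable Banach space, with $M=(\mathbb E\|X_1-X_1'\|^p)^{1/p}<\infty$ for some $p\ge2$. Let $\mathcal G$ be a countable class of real $L$-Lipschitz functions, and put $\mathcal R(\mathcal G)=\mathbb E\sup_{\ell\in\mathcal G}\frac1n\sum_i\epsilon_i\ell(X_i)$. For $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\sup_{\ell\in\mathcal G}\left(\frac1n\sum_{i=1}^n\ell(X_i)-\mathbb E\ell(X_1)\right)\le2\mathcal R(\mathcal G)+\frac{LM}{\delta^{1/p}}\sqrt{\frac{p-1}{n}}.$$

## 5. Conclusion

Inequality (1) is valid in general only at $p=1$. It becomes valid for all $p\ge1$ after either of two corrections: using an infimum for the lower deviations, or inserting random signs and absolute values. The first needs only a telescoping sum. The second, along with the full comparison for convex functions, follows by maximizing a convex function over a box.

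## Appendix A. Proofs of Sections 3 and 4

### A.1 Proof of Corollary 8

**Proof** By Theorem 4, it suffices to bound $\|\sum_i\epsilon_iF_i\|_p$. Condition on $X,X'$. For $1\le p\le2$,

$$\mathbb E_\epsilon\Big|\sum_i\epsilon_iF_i\Big|^p\le\Big(\sum_iF_i^2\Big)^{p/2}\le\sum_iF_i^p,$$

and taking expectations gives the first bound.

For $p\ge2$ we use Khintchine's inequality in the form $\|\sum_i\epsilon_ic_i\|_p\le\sqrt{p-1}\,(\sum_ic_i^2)^{1/2}$ for real $c_i$ (Bonami, 1970). Together with the triangle inequality in $L_{p/2}$, it gives

$$\Big\|\sum_i\epsilon_iF_i\Big\|_p^2\le(p-1)\Big\|\sum_iF_i^2\Big\|_{p/2}\le(p-1)\sum_i\|F_i\|_p^2.$$

This is the second bound. ■

### A.2 Proof of Corollary 10

**Proof** Let $f(X)$ be the supremum in the statement. It is integrable because $|\ell(y)-\mathbb E\ell(X_1)|\le L\,\mathbb E\|y-X_1\|$ for every $\ell\in\mathcal G$ and every $y$. It satisfies (2) with $F_i=\frac Ln\|X_i-X_i'\|$, so Corollary 8 gives $\|Z\|_p\le LM\sqrt{(p-1)/n}$. By Markov's inequality, $Z\le\delta^{-1/p}\|Z\|_p$ with probability at least $1-\delta$. The standard symmetrization bound $\mathbb Ef(X)\le2\mathcal R(\mathcal G)$ (Bartlett and Mendelson, 2002) finishes the proof. ■
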